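# The Strength Needed for Universal Gaussian Diffusion Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Hwang and Chu found skew-symmetric matrices $K$ with a universal property. For every positive diagonal matrix $A=\mathrm{diag}(a_1,\dots,a_n)$, the Gaussian diffusion with drift $-(A+\alpha K)$ converges at a rate that tends to the optimal value $\bar a=\mathrm{trace}(A)/n$ as $\alpha\to\infty$. This paper asks how strong such a perturbation must be, and what a weaker one can achieve. We take $0<a_j\le1$ and consider the worst ordering of the $a_j$. The rate is measured by the resolvent gap, which determines the $L^2$ relaxation time up to an absolute factor. For perturbations of norm at most $\kappa$, where $\kappa\to\infty$ and $\kappa/n\to0$, the best rate is
$$\int_0^1 a^{\uparrow}(u)\log(1/u)\,du+o(1),$$
where $a^\uparrow$ is the increasing rearrangement of the $a_j$. This value can be an arbitrarily small fraction of $\bar a$. One random matrix attains it for all $A$ at once. For $\kappa\ge n$ the best rate falls short of $\bar a$ by order $(n/\kappa)^2$, provided the $a_j$ stay away from zero and have mean deviation bounded below. An explicit $(-1)$-circulant attains this order.

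**Keywords** Diffusion acceleration · Ornstein-Uhlenbeck process · Universal perturbation · Resolvent gap · $t$-circulant matrices · Concentration of measure

## 1 Introduction

### 1.1 Motivation

Let $A$ be positive definite and $S$ skew-symmetric. The diffusion
$$dX=-(I+S)AX\,dt+\sqrt2\,dW$$
has equilibrium $N(0,A^{-1})$ for every $S$. In the normalized variable $A^{1/2}X$ its drift matrix is $-(A+K)$, where $K=A^{1/2}SA^{1/2}$ is again skew-symmetric. The spectral gap is at most $\bar a=\mathrm{trace}(A)/n$, and this bound is sharp [10].

Wu, Hwang and Chu [19] observed that, when $A$ is diagonal, $K$ can be chosen without looking at $A$. Suppose that $K$ has simple eigenvalues and that all entries of its unit eigenvectors have modulus $n^{-1/2}$. Then the spectral gap of $A+\alpha K$ tends to $\bar a$ as $\alpha\to\infty$. Their examples are circulant and $(-1)$-circulant matrices, notably the matrix $K_0$ with entries $1$ above the diagonal and $-1$ below it.

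That limit is taken in a fixed dimension. In a simulation, however, the dimension is large and the norm of the drift restricts the time step. It therefore matters how the required strength depends on $n$. We show that letting the dimension grow faster than the strength changes the optimal rate itself.

### 1.2 Measure of acceleration

Throughout, $n\ge2$, $K$ is real and skew-symmetric, and $A=\mathrm{diag}(a)$ with $a\in(0,1]^n$. The bound $a_j\le1$ fixes the unit of time. Unmarked norms are Euclidean or spectral.

Put $B=A+K$. The $L^2$ norm of the transition semigroup on functions of mean zero equals $\|e^{-tB}\|$ [1]. At finite strength the eigenvalues of $B$ can describe this norm very poorly, as Example 2 will show for $K_0$. Following [7,18], we use the *resolvent gap*
$$\Psi(B)=\min_{\omega\in\mathbb R,\ \|x\|=1}\|(B-i\omega)x\| .$$
Wei's theorem [18], valid whenever $B+B^*$ is positive semidefinite, states that
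$$\|e^{-tB}\|\le e^{\pi/2-t\Psi(B)},\qquad t\ge0. \tag{1}$$
Since $\|e^{-tB}\|\le1$ and the resolvent is the Laplace transform of the semigroup, it follows that
$$\frac1{\Psi(B)}\le\int_0^\infty\|e^{-tB}\|\,dt\le\frac{1+\pi/2}{\Psi(B)} .$$
Testing with an eigenvector shows that $\Psi(B)$ is at most the spectral gap. In particular, $\Psi(B)\le\bar a\le1$.

A universal perturbation has to work however the $a_j$ are assigned to the coordinates. For a permutation $\sigma$, let $A_\sigma=\mathrm{diag}(a_{\sigma(1)},\dots,a_{\sigma(n)})$, and define
$$\Psi_*(a,K)=\min_\sigma\Psi(A_\sigma+K),\qquad R(a,\kappa)=\max_{\|K\|\le\kappa}\Psi_*(a,K).$$
This definition lets $K$ depend on the unordered values $a_j$. Our upper bounds hold even with that knowledge, and our universal constructions do not use it.

### 1.3 Earlier work

For a given target, Lelièvre, Nier and Pavliotis [11] construct an optimal perturbation and bound its prefactor. Guillin and Monmarché [9] and Arnold and Signorello [2] also vary the diffusion matrix, and they estimate the size of the resulting drift. Zhu et al. [20] optimize the perturbation for the discretized dynamics. Damm and Faßbender [4] stabilize several matrices with one strong noise in a fixed dimension. Large-amplitude limits for fixed operators are studied in [3,6]. To our knowledge, the quantity $R(a,\kappa)$ has not been considered before.

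Several of our tools are borrowed. Lemma 1 is a quantitative form of the wave-packet test from control theory [15]. The net argument of Section 2.3 is Milman's method for Dvoretzky's theorem [13,5]. The exponential law for the squared coordinates of a random complex vector is the complex form of the Porter-Thomas law [14]. Section 3.3 uses Szemerédi's cube argument [17] and Riesz products.

### 1.4 Outline of the present paper

We address two problems.

**Problem 1.** Find the best universal rate when the strength $\kappa$ is large, but small compared with $n$.

**Problem 2.** Find the strength needed to bring the universal rate close to $\bar a$.

Let $a_{(1)}\le\dots\le a_{(n)}$ be the ordered entries of $a$, and let $a^\uparrow(u)=a_{(\lceil nu\rceil)}$. Define
$$L(a)=\int_0^1a^\uparrow(u)\log(1/u)\,du .$$
Section 2 answers Problem 1. For $\kappa_0\le\kappa\le n$, where $\kappa_0$ is an absolute constant,
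$$L(a)-5\kappa^{-1/4}\le R(a,\kappa)\le L(a)+9(\kappa/n)^{1/4}.$$
Thus the rate has a plateau over the whole range $1\ll\kappa\ll n$. Allowing a larger fixed prefactor than the one in (1) does not raise the plateau, as long as the decay estimate must remain true when $K$ is amplified.

Section 3 answers Problem 2. Let $\mathrm{dev}(a)$ be the mean absolute deviation of the $a_j$ from their median. For $\kappa\ge n$,
$$2^{-10}a_{(1)}\,\mathrm{dev}(a)^2\,(n/\kappa)^2\le\bar a-R(a,\kappa)\le12\,(n/\kappa)^2 .$$
We also show that the circulant matrices of [19], at strength $n^{o(1)}$, do no better than a low quantile of the $a_j$.

We do not determine the best spectral gap when the prefactor is left unrestricted.

## 2 Acceleration at Moderate Strength

### 2.1 Spectral windows

For $x\in\mathbb C^n$ and $0\le m\le n$, let $T_m(x)$ be the sum of the $m$ largest numbers $|x_j|^2$. Then
$$T_m(x)=\min_{\tau\ge0}\Big\{m\tau+\sum_j(|x_j|^2-\tau)_+\Big\}. \tag{2}$$
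Put $h(p)=p+p\log(1/p)$, with $h(0)=0$. For $0<p\le1$,
$$h(p)=\int_0^p\log(1/u)\,du=\min_{s\ge0}(ps+e^{-s}).$$

For a unit vector $x$, let $F(x)=\min_\sigma x^*A_\sigma x$. The minimum places the smallest $a_j$ on the largest coordinates. With $d_m=a_{(m+1)}-a_{(m)}$, summation by parts gives
$$F(x)=a_{(n)}-\sum_{m<n}d_mT_m(x),\qquad L(a)=a_{(n)}-\sum_{m<n}d_mh(m/n),\qquad \bar a=a_{(n)}-\sum_{m<n}d_m\frac mn. \tag{3}$$
Here $d_m\ge0$ and $\sum d_m\le1$.

For unit vectors $x,y$, the matrix $xx^*-yy^*$ has extreme eigenvalues $\pm(1-|x^*y|^2)^{1/2}$ and rank at most two. Hence, for $0\preceq C\preceq I$,
$$|x^*Cx-y^*Cy|\le(1-|x^*y|^2)^{1/2}\le\|x-y\|. \tag{4}$$
In particular, $T_m$ is $1$-Lipschitz on the unit sphere.

We call $\omega$ a *frequency* of $K$ if $i\omega$ is an eigenvalue. The *window* $V(\omega,r)\subset\mathbb C^n$ is the span of the eigenvectors whose frequencies lie in $[\omega-r,\omega+r]$. Let $\Phi(r)$ be the minimum of $F$ over all unit vectors that lie in some window of radius $r$. The function $\Phi$ is nonincreasing and takes values in $[0,1]$.

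**Lemma 1** *Let $x$ be a unit vector, $\omega\in\mathbb R$ and $e=(K-i\omega)x$. Then*
$$\Psi_*(a,K)\le F(x)+\min\{2\|e\|,\ \|e\|^2/a_{(1)}\}. \tag{5}$$
*Moreover, for every $r>0$,*
$$\Phi(r)-2/r\le\Psi_*(a,K)\le\Phi(r)+2r. \tag{6}$$

*Proof* Order the $a_j$ so that $x^*Ax=F(x)$. Write $\Psi=\Psi(B)$ and $y=(B-i\omega)^{-1}x$. Then
$$\|y\|\le1/\Psi,\qquad y^*Ay=\Re\,y^*x\le1/\Psi,\qquad 1=x^*(B-i\omega)y=(Ax-e)^*y .$$
Since $\Re\,x^*e=0$, the Cauchy-Schwarz inequality gives
$$1\le (Ax-e)^*A^{-1}(Ax-e)\;y^*Ay\le\big(F(x)+e^*A^{-1}e\big)/\Psi .$$
Estimating the two terms of $(Ax-e)^*y$ separately gives instead
$$\Psi\le\sqrt{F(x)\Psi}+\|e\|\le\tfrac12(F(x)+\Psi)+\|e\|.$$
This proves (5), and with it the upper bound in (6).

The lower bound is trivial for $r\le2$, so let $r>2$. Fix any ordering, and choose $\omega$ and a unit vector $x$ with $\|(B-i\omega)x\|=\Psi(B)\le1$. Then $x^*Ax\le\Psi(B)$ and $\|(K-i\omega)x\|\le2$. The component of $x$ orthogonal to $V(\omega,r)$ therefore has norm at most $2/r$. Let $x'$ be the normalized projection of $x$ onto this window. By the first inequality in (4), $\Phi(r)\le x'^*Ax'\le\Psi(B)+2/r$. □

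For the matrices of [19], sufficiently narrow windows contain only one eigenvector, and $F=\bar a$ there. So (6) gives $\Psi_*(a,\alpha K)\to\bar a$, and the resolvent gap agrees with the spectral gap in their limit. When $\|K\|\ll n$, some narrow windows must have large dimension.

### 2.2 An obstruction in every subspace

The next lemma says that every subspace of large dimension contains a vector at least as uneven as a complex Gaussian vector.

**Lemma 2** *Every subspace $V\subset\mathbb C^n$ of dimension $k\ge1$ contains a unit vector $x$ such that*
$$T_m(x)\ge h(m/n)-5k^{-1/3},\qquad 1\le m\le n .$$

*Proof* We may assume $k>125$, since $h\le1$. Let $g$ be a standard complex Gaussian vector in $V$, so that $\mathbb E\|g\|^2=k$. Each $|g_j|^2$ is exponentially distributed with some mean $p_j\ge0$, and $\sum p_j=k$. Set
$$X(\tau)=\sum_j(|g_j|^2-\tau)_+,\qquad M(\tau)=\mathbb EX(\tau)=\sum_jp_je^{-\tau/p_j},$$
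where terms with $p_j=0$ are zero. The function $p\mapsto pe^{-\tau/p}$ is convex, so $M(\tau)\ge ke^{-\tau n/k}$. Consequently,
$$m\tau+M(\tau)\ge k\,h(m/n)\qquad\text{for all }\tau\ge0. \tag{7}$$

As a function of $g$, the quantity $X(\tau)$ has gradient of norm at most $2\|g\|$. The real coordinates of $g$ in an orthonormal basis of $V$ have variance $1/2$. The Gaussian Poincaré inequality thus gives $\mathrm{Var}\,X(\tau)\le2k$.

Let $J=\lceil k^{1/3}\rceil$. Choose $0=\tau_0<\dots<\tau_J=\infty$ with $M(\tau_l)=k(1-l/J)$. The sum over $l$ of the variances of $X(\tau_l)$ is at most $2kJ$. Hence some realization of $g$ satisfies
$$|X(\tau_l)-M(\tau_l)|\le\sqrt{2kJ}\le2k^{2/3}\qquad\text{for all }l.$$
Both $X$ and $M$ are nonincreasing, so $X(\tau)\ge M(\tau)-3k^{2/3}$ for all $\tau$. By (2) and (7),
$$T_m(g)\ge k\big(h(m/n)-3k^{-1/3}\big).$$
Also $0<\|g\|^2=X(0)\le k(1+2k^{-1/3})$. The vector $x=g/\|g\|$ has the required property. □

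Suppose that $\|K\|\le\kappa$ and $0<r\le\kappa$. The frequencies are covered by $\lceil\kappa/r\rceil$ intervals of radius $r$. Therefore
$$\text{some window of radius $r$ has dimension at least } nr/(2\kappa). \tag{8}$$
Lemma 2 and (3) now give
$$\Phi(r)\le L(a)+5\big(2\kappa/(nr)\big)^{1/3}. \tag{9}$$
Taking $r=(\kappa/n)^{1/4}$ in (6) and (9), we obtain the first half of the answer to Problem 1.

**Theorem 1** *For $1\le\kappa\le n$ and every $a\in(0,1]^n$,*
$$R(a,\kappa)\le L(a)+9(\kappa/n)^{1/4}.$$

### 2.3 A random perturbation

To match Theorem 1, we need a matrix none of whose windows contains a vector more uneven than a complex Gaussian vector. A window symmetric about zero contains real vectors, and real Gaussian vectors are more uneven than complex ones. We therefore keep the frequencies away from zero, apart from the one zero that is forced when $n$ is odd.

Let $N=\lfloor n/2\rfloor$. Put $W=\mathbb R^n$ if $n$ is even, and $W=(1,\dots,1)^\perp$ if $n$ is odd. Split $W$ into $N$ orthogonal planes. Let $K_1$ vanish on $W^\perp$ and act on the $l$th plane as a quarter turn multiplied by
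$$\omega_l=\kappa\,\frac{N+l}{2N},\qquad 1\le l\le N .$$
Let $O$ be Haar distributed on $SO(W)$, extended by the identity on $W^\perp$. Define
$$K=OK_1O^\top. \tag{10}$$
Then $\|K\|=\kappa$.

**Theorem 2** *There is an absolute constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le n$, the following holds with probability at least $1-e^{-\sqrt n/96}$. The matrix (10) satisfies*
$$\Psi(A+\alpha K)\ge L(a)-5\kappa^{-1/4}$$
*simultaneously for all $a\in(0,1]^n$ and all $\alpha\ge1$.*

*Proof* Put $r=\kappa^{1/4}$ and $s=\kappa^{-1/4}$. We show that, with the stated probability, every unit vector $x$ in a window of radius $r$ satisfies
$$T_m(x)\le h(m/n)+3s,\qquad1\le m\le n. \tag{11}$$
Each window of radius $r$ for $\alpha K$ is contained in a window of radius $r$ for $K$. So (11), (3) and (6) will prove the theorem.

For large $\kappa_0$ we have $2r<\kappa/2$. A nonzero window then involves only positive frequencies, only negative frequencies, or only zero. In the last case $T_m(x)=m/n\le h(m/n)$. The negative case is the complex conjugate of the positive one. There are at most $n^2$ windows with positive frequencies, and each has dimension at most
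$$k=2n\kappa^{-3/4}+1.$$

Fix a unit vector $z$ in the span of the eigenvectors of $K_1$ with positive frequency. Then $z^\top z=0$, so $\sqrt2\,\Re z$ and $\sqrt2\,\Im z$ are orthonormal. Thus $Oz$ is distributed as $(u+iv)/\sqrt2$, where $(u,v)$ is a uniformly distributed orthonormal pair in $W$.

We can generate this pair from independent standard Gaussian vectors $\gamma_1,\gamma_2\in\mathbb R^n$, by projecting them onto $W$ and applying the Gram-Schmidt process. Then $\gamma_1$ and $\gamma_2$ differ from $\rho_1u$ and $\rho_2v$ by Gaussian components of dimension at most two. Here $\rho_1,\rho_2$ are chi variables with between $n-2$ and $n$ degrees of freedom. Hence $g=(\gamma_1+i\gamma_2)/\sqrt{2n}$ satisfies
$$\mathbb E\big\|g-(u+iv)/\sqrt2\big\|^2\le C/n$$
with an absolute constant $C$.

Taking $\tau=n^{-1}\log(n/m)$ in (2) gives $\mathbb ET_m(g)\le h(m/n)$. The function $\sqrt{T_m}$ is a norm dominated by the Euclidean norm. Since $n\ge\kappa\ge\kappa_0$, it follows for large $\kappa_0$ that
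$$\mathbb ET_m(Oz)\le\big(\sqrt{h(m/n)}+\sqrt{C/n}\big)^2\le h(m/n)+s .$$

We use the following concentration inequality [12, Theorem 5.17]. If $f$ is $1$-Lipschitz on $SO(d)$ for the Frobenius norm, then
$$\mathbb P(f\ge\mathbb Ef+s)\le e^{-(d-2)s^2/24}.$$
By (4), it applies to $O\mapsto T_m(Oz)$. For $n\ge6$ it yields
$$\mathbb P\big(T_m(Oz)>h(m/n)+2s\big)\le e^{-ns^2/48}.$$

In the unit sphere of each positive window of $K_1$, choose an $s$-net of at most $(3/s)^{2k}$ points. Take a union bound over the windows, the net points and $m$. By (4), the probability that (11) fails is at most
$$\exp\Big(3\log n+(4n\kappa^{-3/4}+2)\log(3\kappa^{1/4})-\tfrac1{48}n\kappa^{-1/2}\Big).$$
We have $n\kappa^{-1/2}\ge\sqrt n$, and $\kappa^{-1/4}\log\kappa\to0$ as $\kappa\to\infty$. For large $\kappa_0$ the exponent is therefore at most $-n\kappa^{-1/2}/96\le-\sqrt n/96$. □

By (1), Theorem 2 gives exponential decay at rate $L(a)-5\kappa^{-1/4}$ with prefactor $e^{\pi/2}$. Neither this prefactor nor the strength needed for a given accuracy grows with $n$.

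**Example 1.** If $a_j=j/n$, then $\bar a\to1/2$ and $L(a)\to1/4$. Exactly half of the optimal rate is available on the plateau.

Suppose instead that a fraction $p$ of the $a_j$ equal $1$ and the others tend to $0$. Then
$$\bar a\to p,\qquad L(a)\to p+(1-p)\log(1-p).$$
The last expression is asymptotic to $p^2/2$ for small $p$. So $L(a)/\bar a$ can be arbitrarily small.

### 2.4 Larger prefactors

Theorem 1 leaves open the possibility of a faster rate with a larger constant in front. We exclude this for estimates that survive amplification of $K$, as the estimate of Theorem 2 does.

After a change of time, amplifying $K$ is the same as shrinking $A$. The hypothesis below is therefore met by any guarantee that covers all $a\in(0,1]^n$ with a fixed prefactor and a rate that is symmetric and homogeneous of degree one in $a$.

**Theorem 3** *For every $\varepsilon>0$ and $M\ge1$ there is $c>0$ with the following property. Let $\|K\|\le\kappa$ with $1\le\kappa\le cn$, and let $a\in(0,1]^n$. Suppose that*
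$$\|e^{-t(A_\sigma+\alpha K)}\|\le Me^{-\gamma t}\qquad\text{for all }\sigma,\ t\ge0,\ \alpha\ge1 .$$
*Then $\gamma\le L(a)+\varepsilon$.*

*Proof* Fix an integer $J\ge2$, and put $r_j=J^{2(j-J)}$ for $0\le j\le J$. Since $\Phi$ is monotone with values in $[0,1]$, some $j<J$ satisfies
$$\Phi(r_j)-\Phi(r_{j+1})\le1/J .$$
Choose $\sigma$, $\omega$ and a unit vector $x\in V(\omega,r_j)$ with $x^*A_\sigma x=\Phi(r_j)$. Write $\mu=\Phi(r_{j+1})$ and $E=A_\sigma-\mu I$, so that $\|E\|\le1$.

Let $\Pi$ be the orthogonal projection onto $V(\omega,r_{j+1})$. The definition of $\mu$ gives $0\preceq\Pi E\Pi\preceq I$. Hence
$$\|\Pi Ex\|^2\le x^*Ex\le1/J .$$

Take $\alpha=J/r_{j+1}=1/(Jr_j)\ge1$ and $G=\alpha(K-i\omega)$. Then $\|Gx\|\le1/J$. On the range of $I-\Pi$, the map $G$ has an inverse of norm at most $1/J$. So there is a vector $y$ in that range with $Gy=(I-\Pi)Ex$ and $\|y\|\le1/J$. We have $\|x-y\|\ge1$ and
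$$\|(E+G)(x-y)\|=\|\Pi Ex+Gx-Ey\|\le3J^{-1/2}.$$

If $\gamma>\mu$, the Laplace transform of the assumed estimate gives $\|(E+G)^{-1}\|\le M/(\gamma-\mu)$. In all cases, therefore, $\gamma\le\mu+3MJ^{-1/2}$. By (9),
$$\mu\le\Phi(r_0)\le L(a)+5(2cJ^{2J})^{1/3}.$$
Choose $J$ large, and then $c$ small. □

## 3 Attainability of the Arithmetic Mean

We now pass to strengths of order $n$ and beyond. Every circulant or $(-1)$-circulant matrix has the orthonormal eigenvectors
$$f_l(j)=n^{-1/2}\zeta^je^{2\pi ilj/n},\qquad l\in\mathbb Z_n, \tag{12}$$
where $\zeta=1$ or $\zeta=e^{-i\pi/n}$, respectively.

### 3.1 The cosecant matrix

At a given norm, the frequencies are best separated by spacing them equally. Take $\zeta=e^{-i\pi/n}$ and $\delta=2\kappa/(n-1)$. Assign the frequency $\delta\,(l-\frac{n+1}2)$ to $f_l$, for $1\le l\le n$. The identity $\sum_{l=1}^n lq^l=nq/(q-1)$, valid when $q^n=1\ne q$, shows that the resulting matrix is
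$$K_{jj}=0,\qquad K_{jk}=\frac{\kappa}{(n-1)\sin(\pi(j-k)/n)}\quad(j\ne k). \tag{13}$$
It is real, skew-symmetric and $(-1)$-circulant, and its norm is $\kappa$.

**Theorem 4** *For every $\kappa>0$ and $a\in(0,1]^n$, the matrix (13) satisfies*
$$\Psi(A+K)\ge\bar a-12(n/\kappa)^2 .$$

*Proof* Put $\eta=2n/\kappa$. We may assume $3\eta^2<\bar a$, since otherwise there is nothing to prove. Then $\delta>4$.

Choose $\omega$ and a unit vector $x$ such that $e=(B-i\omega)x$ has norm $\Psi=\Psi(B)\le1$. Let $f$ be an eigenvector (12) whose frequency is nearest to $\omega$. With respect to $\mathbb Cf\oplus f^\perp$,
$$B-i\omega=\begin{bmatrix}\bar a+i\theta&b^*\\ b&C\end{bmatrix},\qquad x=\begin{bmatrix}x_1\\x'\end{bmatrix},\qquad e=\begin{bmatrix}e_1\\e'\end{bmatrix}.$$
Here $\theta$ is real and $\|b\|\le\|A-\frac12I\|\le\frac12$. All other frequencies are at distance at least $\delta/2$ from $\omega$. Thus $\|C^{-1}\|\le(\delta/2-1)^{-1}\le\eta$.

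The Hermitian part of $C$ is a compression of $A$, so
$$\Re\,b^*C^{-1}b\le\|C^{-1}b\|^2\le\eta^2/4.$$
The Schur complement $w=\bar a+i\theta-b^*C^{-1}b$ therefore satisfies $|w|\ge\bar a-\eta^2/4$. Block elimination gives
$$x'=C^{-1}(e'-bx_1),\qquad wx_1=e_1-b^*C^{-1}e'.$$
The first equation yields $|x_1|^2\ge1-9\eta^2/4$. The second yields $|wx_1|\le\Psi\,(1+\eta^2/4)^{1/2}$. Hence
$$\Psi\ge\Big(\bar a-\frac{\eta^2}4\Big)\Big(\frac{1-9\eta^2/4}{1+\eta^2/4}\Big)^{1/2}\ge\Big(\bar a-\frac{\eta^2}4\Big)\Big(1-\frac{5\eta^2}2\Big)\ge\bar a-3\eta^2 .\qquad\square$$

### 3.2 The necessary strength

No other matrix improves the order of the error in Theorem 4. The reason is that two neighboring frequencies already produce interference.

**Theorem 5** *For every $a\in(0,1]^n$ and $\kappa>0$,*
$$R(a,\kappa)\le\bar a-2^{-10}a_{(1)}\,\mathrm{dev}(a)^2\min\{1,(n/\kappa)^2\}.$$

*Proof* Since $R$ is nondecreasing in $\kappa$, we may assume $\kappa\ge n$. For a unit vector $x$, let
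$$\Delta(x)=\sum_j\big||x_j|^2-1/n\big|.$$
The sequence $T_m(x)-m/n$ is concave in $m$, vanishes at $m=0$ and $m=n$, and has maximum $\Delta(x)/2$. It is therefore at least $\Delta(x)\min\{m,n-m\}/(2n)$. Since $\sum_md_m\min\{m,n-m\}=n\,\mathrm{dev}(a)$, it follows from (3) that
$$F(x)\le\bar a-\tfrac12\mathrm{dev}(a)\,\Delta(x). \tag{14}$$

Let $\|K\|\le\kappa$. Then $K$ has orthonormal eigenvectors $u,v$ whose frequencies differ by at most $2\kappa/(n-1)\le\delta$, where now $\delta=4\kappa/n$. We claim that for each $0\le\epsilon\le\frac12$ there are a unit vector $x$ and a real number $\omega$ with
$$\Delta(x)\ge\epsilon/2,\qquad\|(K-i\omega)x\|\le\epsilon\delta. \tag{15}$$

If $\Delta(u)$ or $\Delta(v)$ is at least $\frac12$, take that eigenvector and its frequency. Otherwise,
$$\sum_j|u_jv_j|\ge\sum_j\min\{|u_j|^2,|v_j|^2\}\ge1-\tfrac12\big(\Delta(u)+\Delta(v)\big)\ge\tfrac12 .$$
Let $x_\theta=\sqrt{1-\epsilon^2}\,u+\epsilon e^{i\theta}v$, and let $\omega$ be the frequency of $u$. The second condition in (15) holds for every $\theta$. By the triangle inequality,
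$$\Delta(x_\theta)+\Delta(x_{\theta+\pi})\ge4\epsilon\sqrt{1-\epsilon^2}\sum_j\big|\Re(e^{i\theta}\bar u_jv_j)\big| .$$
Averaging over $\theta$ shows that some $\theta$ has $\Delta(x_\theta)\ge\frac2\pi\epsilon\sqrt{1-\epsilon^2}\ge\epsilon/2$. This proves the claim.

Combining (5), (14) and (15), we get
$$\Psi_*(a,K)\le\bar a-\tfrac14\mathrm{dev}(a)\,\epsilon+\epsilon^2\delta^2/a_{(1)} .$$
The choice $\epsilon=a_{(1)}\mathrm{dev}(a)/(8\delta^2)$ is admissible and completes the proof. □

Suppose that $a_{(1)}$ and $\mathrm{dev}(a)$ are bounded below. Theorems 4 and 5 then show that, for small $\varepsilon$, a universal rate of $\bar a-\varepsilon$ requires a strength of exact order $n/\sqrt\varepsilon$.

### 3.3 A comparison

The factor $n$ is the cost of not knowing the ordering. To see this, suppose that the ordering is known and that $n=kq$ with $k\ge2$. Group the sorted entries into $q$ blocks according to their rank modulo $q$. By telescoping, every block has mean within $1/k$ of $\bar a$. Using (13) on each block gives
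$$\Psi\ge\bar a-1/k-12(k/\kappa)^2,$$
which does not involve $n$.

We next compare the random matrix (10) with circulant matrices. Although a circulant is of optimal order for $\kappa\ge n$, no circulant reaches the plateau at strength $n^{o(1)}$ unless $L(a)$ is already close to or below a low quantile of the $a_j$. Call a subset of $\mathbb Z_n$ a *$d$-cube* if it consists of $2^d$ distinct elements of the form $l+\sum_{s=1}^d\epsilon_s\xi_s$ with $\epsilon_s\in\{0,1\}$.

**Lemma 3** *Let $K$ be circulant or $(-1)$-circulant. Suppose that some window of radius $r$ contains the vectors (12) indexed by a $d$-cube. Then, for $1\le m\le n$,*
$$\Psi_*(a,K)\le a_{(m)}+(8/\pi^2)^d\,n/m+2r .$$

*Proof* For any phases $\theta_1,\dots,\theta_d$, the vector
$$x_j=2^{-d/2}f_l(j)\prod_{s=1}^d\big(1+e^{i\theta_s}e^{2\pi i\xi_sj/n}\big)$$
is a unit vector in the window. For independent uniform phases, the mean of $\|x\|_1$ is $\sqrt n\,2^{-d/2}(4/\pi)^d$. So some choice of phases gives $\|x\|_1^2\le(8/\pi^2)^dn$.

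Each coordinate outside the $m$ largest has modulus at most $\|x\|_1/m$. Hence $1-T_m(x)\le\|x\|_1^2/m$. Since $F(x)\le a_{(m)}+1-T_m(x)$, the result follows from (6). □

**Theorem 6** *For every $0<\varepsilon<1$ there are $\beta>0$ and $n_0$ with the following property. If $n\ge n_0$, then every skew-symmetric circulant or $(-1)$-circulant matrix $K$ with $\|K\|\le n^\beta$ satisfies*
$$\Psi_*(a,K)\le a_{(\lceil\varepsilon n\rceil)}+\varepsilon\qquad\text{for all }a\in(0,1]^n.$$

*Proof* Choose $d$ with $(8/\pi^2)^d\le\varepsilon^2/2$. Put $r=\varepsilon/4$ and $\beta=2^{-d-1}$. By (8), some window of radius $r$ has an index set $\Lambda_0\subset\mathbb Z_n$ with $|\Lambda_0|\ge rn^{1-\beta}/2$. By Lemma 3, it suffices to find a $d$-cube in $\Lambda_0$.

Suppose that $\xi_1,\dots,\xi_{s-1}$ and $\Lambda_{s-1}$ have been chosen, with $|\Lambda_{s-1}|\ge2\cdot3^d$. We have
$$\sum_{\xi\in\mathbb Z_n}|\Lambda_{s-1}\cap(\Lambda_{s-1}-\xi)|=|\Lambda_{s-1}|^2 .$$
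There are at most $3^d$ combinations of $\xi_1,\dots,\xi_{s-1}$ with coefficients in $\{0,\pm1\}$, and they contribute at most half of this sum. So some $\xi_s$ outside these combinations gives a set $\Lambda_s=\Lambda_{s-1}\cap(\Lambda_{s-1}-\xi_s)$ with $|\Lambda_s|\ge|\Lambda_{s-1}|^2/(2n)$.

For $s\le d$, these inequalities give
$$|\Lambda_s|\ge2n\big(|\Lambda_0|/2n\big)^{2^d}\ge2(r/4)^{2^d}\sqrt n .$$
This exceeds $2\cdot3^d$ for large $n$, so all $d$ steps can be carried out. Any $l\in\Lambda_d$, together with $\xi_1,\dots,\xi_d$, generates a $d$-cube in $\Lambda_0$. □

The matrix $K_0$ needs much more strength still, although its eigenvalues do not reveal this.

**Example 2.** Let $a_j=j/n$, and let $\alpha\to\infty$ with $\alpha/n\to0$. We show that the spectral gap of $A_\sigma+\alpha K_0$ tends to $1/2$ uniformly in $\sigma$, whereas $\Psi_*(a,\alpha K_0)\to0$.

Adding $t$ to every entry of a matrix changes its determinant by a linear function of $t$. For $A_\sigma+\alpha K_0-z$, the choices $t=\pm\alpha$ give triangular matrices. Hence
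$$2\det(A_\sigma+\alpha K_0-z)=\prod_j(a_j-z+\alpha)+\prod_j(a_j-z-\alpha).$$
At an eigenvalue $z$, the two products have equal modulus. With $u_j=a_j-\Re z\in[-1,1]$, this means that
$$\sum_j\operatorname{artanh}\frac{2\alpha u_j}{u_j^2+\alpha^2+(\Im z)^2}=0 .$$
The $j$th term equals $u_j(1+O(\alpha^{-2}))$ times a positive factor that does not depend on $j$. So $\Re z=\bar a+O(\alpha^{-2})$, uniformly in $n$ and $\sigma$.

On the other hand, the frequencies of $\alpha K_0$ are $\alpha\cot(\pi(2l-1)/2n)$ [19, Lemma 1]. For fixed $d$, take $2^d$ consecutive indices nearest to $n/2$. They form a $d$-cube, and their frequencies are $O(2^d\alpha/n)$. Lemma 3 with $m=\lceil\varepsilon n\rceil$ gives
$$\limsup\Psi_*(a,\alpha K_0)\le\varepsilon+(8/\pi^2)^d/\varepsilon .$$
Now let $d\to\infty$ and then $\varepsilon\to0$.

Since $\|K_0\|\sim2n/\pi$, the worst-case relaxation time for $\alpha K_0$ diverges in this example whenever the norm is large but $o(n^2)$. By contrast, the cosecant matrix has rate close to $1/2$ at a large multiple of $n$. The matrix (10) has rate close to $1/4$ at a large constant norm.

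## 4 Conclusion

For diagonal targets, and with the rate measured by the resolvent gap, universal acceleration has two regimes. A perturbation of large but bounded norm reaches the weighted mean $L(a)$ to any fixed accuracy in all high dimensions, and raising the norm to any $o(n)$ gains nothing further in the limit. Approaching the arithmetic mean takes a norm of order $n$ when the $a_j$ are spread out and bounded away from zero. The cosecant matrix does this with an error of optimal order.

Two questions remain. One is the exact value of $R(a,\kappa)$ when $\kappa/n$ tends to a positive constant. The other is whether a perturbation of norm $o(n)$ can push the spectral gap beyond $L(a)$ for all orderings. By Theorem 3, a fixed gain of this kind that persists under amplification must come with prefactors that diverge with the dimension.
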